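\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\yields}{\mathrel{\triangleright}}
\newcommand{\help}{\mathit{help}}
\newcommand{\halt}{\mathsf{stop}}
\newcommand{\idle}{\square}

\begin{document}
\title{Finite countermodels, network invariants and rankings for parameterized tree systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We compare finite-state proof methods for parameterized systems whose configurations are ranked trees and whose steps are given by a shape-preserving tree transducer. For safety, a finite countermodel exists exactly when a finite-state network invariant exists, and the worst-case gap in size is doubly exponential. The main result concerns liveness, expressed as the absence of computations meeting a B\"uchi condition at every process. Four kinds of proof are shown to exist for exactly the same instances: a finite countermodel for the liveness-to-safety translation, an $\omega$-regular network invariant, a regular ranking, and a lexicographic ranking read by a memoryless token which crosses each edge a bounded number of times. This bound must depend on the system. As an application, finite model finding yields a decision procedure for liveness of asynchronous tree networks in which any message to a parent may be lost.
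\end{abstract}

\section{Finite Countermodels and Other Finite Proofs}

Verification of parameterized systems is undecidable \cite{AK}. An automated method can therefore only search for proofs of some restricted form, and the basic question about the method is which correct systems have such a proof.

The finite countermodel method (FCM) describes reachability by first-order axioms and searches for a finite model in which no unsafe state is reachable. Lisitsa \cite{L} applied it to tree-shaped systems and compared it with regular tree model checking \cite{RTMC} and monotonic abstraction \cite{PTS}. These three methods look at \emph{the whole network at one moment}, and describe its possible configurations by a tree automaton. Their counterpart for liveness is a regular ranking of configurations \cite{LR16,LR20}.

An older family of methods looks at \emph{one edge of the network over all time}. A \emph{network invariant} \cite{WL,KM,CGJ,KPSZ} specifies the interactions that a subnetwork may have with its environment, and is established by induction on the network. A correct system need not have a finite-state network invariant \cite{WL}, and sufficient conditions for its existence were studied in \cite{AJ}.

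In this paper we show that the two families have the same power. The setting is that of \cite{L}: finite ranked trees and an arbitrary shape-preserving transducer.

\begin{itemize}
\item For safety, finite countermodels and finite-state network invariants exist for the same instances (Theorem~\ref{th:safety}). The smallest countermodel is at most doubly exponential in the size of a nondeterministic network invariant, and this gap occurs (Theorem~\ref{th:gap}).
\item For liveness with a B\"uchi condition at every process, FCM applied to the liveness-to-safety translation, $\omega$-regular network invariants and regular rankings succeed on the same instances. The ranking can always be chosen to compare lexicographically the words printed by a token walking over the tree. This is our main result (Theorem~\ref{th:main}).
\item For asynchronous networks in which any message to a parent may be lost, these liveness methods are complete, so liveness is decidable (Theorem~\ref{th:lossy}).
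\end{itemize}

A regular ranking is an arbitrary automaton-definable comparison of two complete configurations. It makes no reference to subnetworks, and it is well-founded only because each network is finite. The main theorem nevertheless extracts from it a single temporal contract, which every subtree honours in every environment. A parity automaton for the contract then gives the token walk: the number of times the token has crossed an edge is a lower bound on the priority seen on that edge.

\subsection{Preliminaries}

We use the following standard facts; see \cite{Thomas}. A set of finite trees is regular iff it is definable in monadic second-order logic (MSO). The $\omega$-regular languages are the finite unions of sets $VW^{\omega}$ with $V,W$ regular, and they are closed under Boolean operations. Each is accepted by a complete deterministic \emph{parity automaton}. Its transitions carry priorities in $\{0,\dots,d-1\}$, and it accepts a word iff the least priority seen infinitely often is even. We also use Ramsey's theorem for pairs, and the consequence of Higman's lemma \cite{Higman} that a language of finite words closed under scattered subwords is regular.

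\section{Tree Systems as Networks}

\subsection{Trees, Automata and Transducers}

Let $\Sigma$ be a finite ranked alphabet and $\Sigma_p$ the set of its symbols of arity $p$. A \emph{configuration} is a finite tree over $\Sigma$. Its nodes are \emph{processes}, and its \emph{shape} is the underlying unlabelled tree. A tree automaton $A=(Q,F,\delta)$ is bottom-up and nondeterministic, with rules $(q_1,\dots,q_p)\to^{a}q_0$ for $a\in\Sigma_p$.

We place the state which a run assigns to a process on the edge above that process. To give the root such an edge, we hang every tree from an extra unary node $\top$, which is not a process. The edges at a node are its \emph{ports}: port $0$ leads to the parent and ports $1,\dots,p$ to the children. The node $\top$ has only port $1$. If an automaton has to read data attached to $\top$, the data is stored at the root.

Trees $\tau,\tau'$ of the same shape can be superposed into a tree $\tau\times\tau'$ of pairs. A relation or function between trees of equal shape is \emph{regular} if its superpositions form a regular set. A \emph{transducer} $D=(Q_D,F_D,\delta_D)$ is an automaton over pairs. A \emph{step} $\tau\to\tau'$ is an accepting run of $D$ on $\tau\times\tau'$. Different automata are assumed to have disjoint sets of states.

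\begin{problem}[safety]\label{pr:safety}
Given automata $A_I$, $A_U$ and a transducer $D$, is it true that no sequence of steps leads from $L(A_I)$ to $L(A_U)$?
\end{problem}

Let $G\subseteq\delta_D$. A step \emph{serves} a process if the rule used at that process is in $G$. A \emph{fair computation} is an infinite sequence of steps $\tau_0\to\tau_1\to\cdots$ with $\tau_0\in L(A_I)$ which serves every process infinitely often.

\begin{problem}[liveness]\label{pr:live}
Given $A_I$, $D$ and $G$, is it true that there is no fair computation?
\end{problem}

The case $G=\delta_D$ is termination. Linear-time properties under weak or strong fairness of processes are brought to this form by the usual product with B\"uchi automata, and our results then apply to the product.

\subsection{Countermodels}

With a safety instance we associate the following universally closed axioms. There is a function symbol $f_a$ for each $a\in\Sigma$.
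\begin{enumerate}
\item $\bigwedge_j I_{q_j}(x_j)\to I_{q_0}(f_a(\bar x))$ for each rule $(q_1,\dots,q_p)\to^a q_0$ of $A_I$;
\item $\bigwedge_j U_{q_j}(x_j)\to U_{q_0}(f_a(\bar x))$ for each rule $(q_1,\dots,q_p)\to^a q_0$ of $A_U$;
\item $\bigwedge_j T_{q_j}(x_j,y_j)\to T_{q_0}(f_a(\bar x),f_b(\bar y))$ for each rule $(q_1,\dots,q_p)\to^{(a,b)}q_0$ of $D$;
\item $T_q(x,y)\to R(x,y)$ for $q\in F_D$, and reflexivity and transitivity of $R$.
\end{enumerate}
A \emph{countermodel} is a model of these axioms in which $I_i(x)\land R(x,y)\land U_u(y)$ never holds for $i\in F_I$ and $u\in F_U$. This is the first encoding of \cite{L}, with automaton states written as indices instead of arguments. A countermodel for that encoding gives one for ours on the same domain. The converse holds after duplicating elements to make room for the state constants.

A \emph{regular invariant} is a regular set of configurations which contains $L(A_I)$, is closed under steps and is disjoint from $L(A_U)$. The next fact is known \cite{L,KMF}; we need its bounds.

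\begin{proposition}[countermodels as invariants]\label{prop:model}
A countermodel with $m$ elements exists iff some regular invariant is accepted by a complete deterministic tree automaton with $m$ states.
\end{proposition}

\begin{proof}
The functions of a countermodel form a deterministic automaton; write $[\tau]$ for the value of $\tau$. By induction on trees, a run of $A_I$, $A_U$ or $D$ ending in $q$ gives $I_q([\tau])$, $U_q([\tau])$ or $T_q([\tau],[\tau'])$, respectively. Hence the trees $\tau$ such that $I_i(x)\land R(x,[\tau])$ for some $x$ and some $i\in F_I$ form a regular invariant.

Conversely, take the states of the automaton as the domain and its transitions as the functions. Let $I_q$, $U_q$, $T_q$ consist of the values of those trees, or pairs of trees, on which the respective automaton has a run ending in $q$. Let $R$ be the least relation satisfying (4). All axioms hold. The set of final states contains $I_i$ for $i\in F_I$, is closed under $T_q$ for $q\in F_D$, and misses $U_u$ for $u\in F_U$. So this is a countermodel.\qed
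\end{proof}

\begin{note}
Closure under steps is missing from the hypothesis of \cite[Theorem~1]{L}, and it is needed there. Otherwise the complement of $L(A_U)$ would give every safe instance a finite countermodel, and safety would be decidable.
\end{note}

\subsection{Network Invariants}

We now read the states of $D$ as actions on which neighbouring processes synchronize. A \emph{local run} of arity $p$ consists of a rule $(q^0_1,\dots,q^0_p)\to^{a_0}q^0_0$ of $A_I$, followed by a finite or infinite sequence of rules
\[
(q^t_1,\dots,q^t_p)\to^{(a_{t-1},a_t)}q^t_0 \qquad (t=1,2,\dots)
\]
of $D$. It \emph{shows} the word $q^0_jq^1_j\cdots$ on port $j$.

For a safety instance, a \emph{history} is a word in $Q_IQ_D^*Q_U$, and it is \emph{bad} if it lies in $F_IF_D^*F_U$. We write $w_1u_1,\dots,w_pu_p\yields w_0u_0$ if some finite local run with last symbol $a$ shows $w_j$ on each port $j$, and $(u_1,\dots,u_p)\to^a u_0$ is a rule of $A_U$.

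For a liveness instance, a \emph{history} is a word in $Q_IQ_D^{\omega}$, and it is \emph{bad} if it lies in $F_IF_D^{\omega}$. We write $h_1,\dots,h_p\yields h_0$ if some local run which uses rules of $G$ infinitely often shows $h_j$ on each port $j$.

\begin{definition}
A \emph{network invariant} is a set $N$ of histories, none of them bad, such that $h_1,\dots,h_p\in N$ and $h_1,\dots,h_p\yields h_0$ imply $h_0\in N$, for all $p\ge0$. It is \emph{finite-state} if it is regular, respectively $\omega$-regular.
\end{definition}

This is the classical induction rule with trace inclusion as the preorder. The case $p=0$ is the base of the induction. As in \cite{CGJ}, the automaton $A_I$ plays the role of a network grammar, and the first letter of a history selects a nonterminal. Invariants which cannot observe internal steps are treated in Section~\ref{sec:async}.

Call a history \emph{realizable} if it belongs to the least set closed under $\yields$. A derivation of a bad history is a tree of matching local runs. This is the same thing as a path from $L(A_I)$ to $L(A_U)$, respectively a fair computation. So an instance has a positive answer iff it has some network invariant, and then the realizable histories form one. The issue is whether there is a finite-state one.

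\section{From Network Invariants to FCM}\label{sec:safety}

The following construction serves for both problems. Let $B$ be a complete deterministic automaton reading histories, with set of states $P$, initial state $s_{in}$ and transition function $(s,q)\mapsto s\cdot q$. We run a copy of $B$ on every edge.

The \emph{local graph} $\Gamma_p$ has vertices of the form $(a;s_0,\dots,s_p)\in\Sigma_p\times P^{p+1}$.
\begin{itemize}
\item A rule $(q_1,\dots,q_p)\to^a q_0$ of $A_I$ gives an initial vertex $(a;s_{in}\cdot q_0,\dots,s_{in}\cdot q_p)$.
\item A rule $(q_1,\dots,q_p)\to^{(a,b)}q_0$ of $D$ gives an arc, labelled by this rule, from each $(a;s_0,\dots,s_p)$ to $(b;s_0\cdot q_0,\dots,s_p\cdot q_p)$.
\end{itemize}
The local graph $\Gamma_\top$ has initial vertices $s_{in}\cdot i$ for $i\in F_I$, and an arc labelled $q$ from $s$ to $s\cdot q$ for each $q\in F_D$. In all these graphs we keep only the part reachable from initial vertices. A path from an initial vertex of $\Gamma_p$ is thus a local run together with the runs of $B$ on its ports.

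An \emph{annotation} of a configuration puts a state of $B$ on every edge so that every node, including $\top$, sees a vertex of its local graph. Let $J_B$ be the set of configurations which have an annotation.

\begin{lemma}[adequacy of annotations]\label{lem:ann}
The set $J_B$ contains $L(A_I)$ and is accepted by a tree automaton with $|P|$ states. Suppose an annotation of $\tau$ has state $s(e)$ on each edge $e$, and a step $\tau\to\tau'$ has state $q(e)$ on $e$. Then $e\mapsto s(e)\cdot q(e)$ is an annotation of $\tau'$, and every node moves along an arc of its local graph.
\end{lemma}

\begin{proof}
Take a rule $(s_1,\dots,s_p)\to^a s_0$ for each vertex $(a;s_0,\dots,s_p)$ of each $\Gamma_p$, and make the vertices of $\Gamma_\top$ final. The accepting runs are the annotations. An accepting run $i$ of $A_I$ gives the annotation $e\mapsto s_{in}\cdot i(e)$. The last claim is the definition of the arcs.\qed
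\end{proof}

\begin{theorem}[equivalence for safety]\label{th:safety}
An instance of Problem~\ref{pr:safety} has a finite countermodel iff it has a finite-state network invariant. More precisely:
\begin{enumerate}
\item a countermodel with $m$ elements gives a network invariant accepted by a nondeterministic automaton with $m+2$ states;
\item a network invariant accepted by an automaton with $n$ states gives a countermodel with at most $2^{2^n}$ elements, and with at most $2^n$ elements if the automaton is complete and deterministic.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $N$ consist of the histories $i\,q^1\cdots q^l u$ for which there are elements $x_0,\dots,x_l$ with $I_i(x_0)$, $U_u(x_l)$, and $T_{q^t}(x_{t-1},x_t)$ for all $t$. An automaton for $N$ needs the elements, a start state and an end state. No bad history is in $N$, by the axioms for $R$. Suppose that $h_1,\dots,h_p\in N$ have witnesses $x_{j,t}$, and that they yield $h_0$ through a local run with symbols $a_t$. By axioms (1)--(3), the elements $f_{a_t}(x_{1,t},\dots,x_{p,t})$ witness $h_0\in N$.

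(2) Let $B$ be a complete deterministic automaton for the network invariant $N$. By Lemma~\ref{lem:ann}, Proposition~\ref{prop:model} and the subset construction, it suffices to prove $J_B\cap L(A_U)=\emptyset$.

Suppose a configuration has an annotation $s$ and an accepting run $u$ of $A_U$. We show from the leaves upwards that $s(e)\cdot u(e)$ is an accepting state of $B$ for every edge $e$. Consider a process with ports $e_0,\dots,e_p$. Its vertex is reachable, so some local run ending in its symbol shows words $w_j$ with $s_{in}\cdot w_j=s(e_j)$. Then
\[
w_1u(e_1),\dots,w_pu(e_p)\yields w_0u(e_0).
\]
The histories on the left are in $N$ by the induction hypothesis. Hence so is the one on the right, as required.

On the edge $e$ below $\top$ we have $s(e)=s_{in}\cdot w$ for some $w\in F_IF_D^*$. So $N$ contains the bad history $w\,u(e)$, a contradiction.\qed
\end{proof}

\section{The Case Study}

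We show that both exponentials in Theorem~\ref{th:safety} are needed, already for linear networks.

\begin{theorem}[succinctness]\label{th:gap}
For every $n\ge2$ there is a safe instance with arities at most $1$, $O(n)$ symbols and $O(n^2)$ rules which has a network invariant accepted by a nondeterministic automaton with $O(n)$ states, while each of its countermodels has at least $2^{\binom{n}{\lfloor n/2\rfloor}}$ elements.
\end{theorem}

\begin{proof}
We write configurations as words from the leaf to the root. The leaf is $\circ$ or $\bullet$. The unary symbols are a separator $|$, a cross $\times$, and $v_k,v_k^*,z_k^0,z_k^1$ for $1\le k\le n$. We call $v_k^*$ \emph{marked}. A configuration stores a list of sets in blocks of symbols $v_k$, followed by one more set stored in the bits $z_k$.

The automaton $A_I$ has states $c,0,\dots,n$, of which $n$ is final. The leaf $\circ$ gives $0$. The symbol $v_k$ loops on $0$ and on $c$, and $v_k^*$ leads from both to $c$. The separator leads from $c$ to $0$, and $z_j^0$ leads from $j-1$ to $j$. So initially every block ended by a separator contains a marked symbol.

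Every step is a broadcast, with the same state of $D$ on all edges. The states, all final, and their effects are as follows. Symbols not mentioned stay unchanged.
\begin{itemize}
\item $+k$ needs the leaf $\circ$, is blocked by $v_k^*$, and turns $z_k^0$ into $z_k^1$;
\item $!$ needs the leaf $\circ$, turns it into $\bullet$, and removes all marks;
\item $?k$ needs the leaf $\bullet$, is blocked by $z_k^0$, and turns $v_k$ into $\times$.
\end{itemize}

The automaton $A_U$ looks for a block consisting only of crosses. Both leaves give $u_1$, and the final state $u_2$ is absorbing. The separator leads from $u_0$ to $u_1$ and from $u_1$ to $u_2$. A cross keeps the state. Every other symbol leads from $u_0$ and from $u_1$ to $u_0$.

\emph{The network invariant.} Let $W$ consist of the words made of letters $+k$, optionally followed by one $!$ and then by letters $?k$. Let $W_k$ consist of the words of $W$ which contain $?k$ but not $+k$, and put $V_j=\bigcup_{k>j}W_k$. Let $N$ be the set of histories $iwu$ with $w\in W$ such that
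\begin{itemize}
\item if $i\in\{0,\dots,n\}$ and $u=u_2$, then $w\in V_i$;
\item if $i=c$ and $u\ne u_0$, then $w\in V_0$.
\end{itemize}
An automaton can guess $k$ while reading $i$, so $O(n)$ states suffice. Since $V_n=\emptyset$, no history in $N$ is bad. A leaf yields only histories $0wu_1$ with $w\in W$, and these lie in $N$. Now let $iwu\in N$ and $iwu\yields i'wu'$. We consider the first symbol of the local run.
\begin{itemize}
\item For $v_k$ we have $i'=i$ and $u'\in\{u,u_0\}$, so nothing new is required.
\item For $v_k^*$ we have $i'=c$. If $u'=u_2$, then $u=u_2$ and $w\in V_0$. If $u'=u_1$, the process ends as a cross, so $w$ contains $?k$. It does not contain $+k$, since the mark persists until $!$. Thus $w\in W_k\subseteq V_0$.
\item For the separator we have $i=c$ and $i'=0$, and $u'=u_2$ implies $u\ne u_0$.
\item For $z_j^0$, the equality $u'=u_2$ implies $u=u_2$ and $w\in V_{j-1}$. The process blocks $?j$ until $+j$ has occurred, so $w\notin W_j$. Thus $w\in V_j$.
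\end{itemize}
In all cases $i'wu'\in N$. So $N$ is a network invariant and the instance is safe.

\emph{The lower bound.} For a family $X$ of $\lfloor n/2\rfloor$-element subsets of $\{1,\dots,n\}$, let $\tau_X=\bullet\,C_1|\cdots C_m|$ list its members in unmarked symbols. For a subset $Z$ of the same size, let $\zeta_Z=z_1^{b_1}\cdots z_n^{b_n}$, where $b_k=1$ iff $k\in Z$.

If $Z\notin X$, then $\tau_X\zeta_Z$ is reachable: start with an element outside $Z$ marked in each block, broadcast $+k$ for all $k\in Z$, and then broadcast $!$. If $Z\in X$, the broadcasts $?k$ for $k\in Z$ lead from $\tau_X\zeta_Z$ to an unsafe configuration. Hence every regular invariant contains $\tau_X\zeta_Z$ iff $Z\notin X$. A deterministic automaton for it therefore takes different states on all the trees $\tau_X$. Apply Proposition~\ref{prop:model}.\qed
\end{proof}

\section{Rankings and Network Invariants vs FCM}

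Throughout this section, $(A_I,D,G)$ is a liveness instance.

\subsection{From Liveness to FCM}

We use the liveness-to-safety translation of \cite{BAS,SB}. The \emph{lasso instance} is a safety instance over $\Sigma$ extended by the triples $(a',a,g)$ with $a',a\in\Sigma_p$ and $g\in\{0,1\}$. A triple records a saved symbol, the current symbol and a flag. The initial automaton is $A_I$. The transducer has one new state $\$$, which is final, and these rules:
\begin{enumerate}
\item the rules of $D$;
\item rules with $\$$ on all ports, which rewrite $a$ to $(a,a,0)$;
\item for each rule of $D$ rewriting $a$ to $b$, rules with the same states rewriting $(a',a,g)$ to $(a',b,g')$, where $g'=1$ iff $g=1$ or the rule is in $G$.
\end{enumerate}
The unsafe automaton has one state $\#$ and accepts the trees all of whose labels have the form $(a,a,1)$.

All processes save their symbols in the same step. So an unsafe tree is reachable iff the original system has a reachable cycle serving every process. Each shape has finitely many configurations. Hence the lasso instance is safe iff there is no fair computation.

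\subsection{Regular Rankings and Token Rankings}

The next definition is the regular form of the method of helpful processes \cite{LPS}.

\begin{definition}
A \emph{regular ranking} consists of
\begin{itemize}
\item a regular set $J\supseteq L(A_I)$ closed under steps,
\item a regular preorder $\preceq$ on $J$, relating only trees of the same shape, and
\item an MSO-definable choice of a process $\help(\tau)$ in every $\tau\in J$,
\end{itemize}
with the following property. For each step $\tau\to\tau'$ with $\tau\in J$ we have $\tau'\preceq\tau$; if also $\tau\preceq\tau'$, then $\help(\tau')=\help(\tau)$ and the step does not serve this process.
\end{definition}

For termination this says that every step strictly decreases the rank.

A \emph{script} for a node is a nonempty finite list of pairs (digit, move). A digit is a natural number, and a move is a port of the node or $\halt$. The last move, and no other, is $\halt$. In a \emph{scripted tree} $x$, every node including $\top$ has a script.

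A token starts at $\top$. On its $i$th visit to a node it prints the $i$th pair of the script there and makes the move. It carries no information. The printed word $\kappa(x)$ is finite and is called the \emph{key} of $x$. We order pairs first by digit and then by a fixed order on moves, and we order keys lexicographically. A key determines the walk, and no key is a proper prefix of another.

\begin{lemma}[regularity of keys]\label{lem:keys}
Over a fixed finite set of scripts, the node where the token stops is MSO-definable, and the relation $\kappa(x)\le\kappa(y)$ on trees of equal shape is regular.
\end{lemma}

\begin{proof}
Send the token to a process $v$, and send it back whenever it leaves $v$ by port $0$. Let $r(v)$ be the number of times it leaves in this way before it stops.

Let $v_1,\dots,v_p$ be the children of $v$. Find the first pair in the script of $v$ whose move is either $\halt$ or the $(r(v_j)+1)$th move to some $v_j$. Then $r(v)$ is the number of moves to port $0$ before this pair. The pair also indicates whether the token stops at $v$ or in the subtree of $v_j$. The values $r(v)$ are bounded, so a bottom-up automaton computes them. The stopping node is reached by following these indications downwards from $\top$.

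To compare $x$ and $y$, form a third scripted tree. Where their scripts agree, keep the script. Elsewhere take the longest common prefix and add $(0,\halt)$. In this tree the token stops where the walks on $x$ and $y$ first print different pairs, or else where both stop. The keys compare as the scripts of $x$ and $y$ at that node do.\qed
\end{proof}

\begin{definition}
A \emph{token ranking} is a regular ranking of the following form. There is a regular function $\tau\mapsto\hat\tau$ from $J$ to scripted trees of the same shape, over a finite set of scripts. For trees of equal shape, $\tau\preceq\tau'$ iff $\kappa(\hat\tau)\le\kappa(\hat\tau')$. The process $\help(\tau)$ is the one where the token stops on $\hat\tau$, or the root if it stops at $\top$.
\end{definition}

\subsection{Relative Completeness}

\begin{theorem}[equivalence for liveness]\label{th:main}
For every instance of Problem~\ref{pr:live} the following are equivalent.
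\begin{enumerate}
\item The lasso instance has a finite countermodel.
\item There is an $\omega$-regular network invariant.
\item There is a token ranking.
\item There is a regular ranking.
\end{enumerate}
All translations are effective. If a network invariant is accepted by a deterministic parity automaton with priorities $0,\dots,d-1$, then there is a token ranking in which the token crosses each edge at most $d-1$ times.
\end{theorem}

The implication $(3)\Rightarrow(4)$ holds by definition. The next three propositions complete the cycle by explicit constructions.

\begin{proposition}[from rankings to countermodels]
If there is a regular ranking, then the lasso instance has a finite countermodel.
\end{proposition}

\begin{proof}
Write a tree of triples as $(\sigma,\tau,g)$. Let $J'$ consist of $J$ and of all $(\sigma,\tau,g)$ such that $\sigma,\tau\in J$, $\tau\preceq\sigma$, and
\[
\sigma\preceq\tau\quad\text{implies}\quad g(\help(\tau))=0.
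\]
This set is regular and contains $L(A_I)$. It contains no unsafe tree, by reflexivity of $\preceq$. A step from $\tau\in J$ stays in $J$ or leads to $(\tau,\tau,0)\in J'$.

Consider a step from $(\sigma,\tau,g)\in J'$ to $(\sigma,\tau',g')$. Then $\tau'\preceq\tau\preceq\sigma$. If $\sigma\preceq\tau'$, the three trees are equivalent. In that case $\help(\tau')=\help(\tau)$, and this process has flag $0$ and is not served. Its flag therefore remains $0$. So $J'$ is a regular invariant, and Proposition~\ref{prop:model} applies.\qed
\end{proof}

\begin{proposition}[from countermodels to network invariants]
If the lasso instance has a finite countermodel, then the liveness instance has an $\omega$-regular network invariant.
\end{proposition}

\begin{proof}
By Theorem~\ref{th:safety}, the lasso instance has a regular network invariant $K$. Let $\eta$ be a morphism into a finite monoid which recognizes $K$. A \emph{Ramsey factorization} of $h\in Q_IQ_D^{\omega}$ is a factorization $h=vw_1w_2\cdots$ into nonempty words such that, for some $\mu$ and $\nu$,
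\[
\eta(v)=\mu=\mu\nu,\qquad \eta(w_l)=\nu=\nu^2\quad\text{for all }l.
\]
Its \emph{type} is $(\mu,\nu)$. Keeping only an infinite subset of its cuts gives a Ramsey factorization of the same type. Also, every infinite set of cuts of a history contains the cuts of a Ramsey factorization. To see this, colour each pair of cuts by the image of the factor between them, take an infinite homogeneous set, and drop its first element.

Call a Ramsey factorization \emph{good} if $v\,\$\,w_1\#\in K$. This depends only on its type. Define
\[
N=\{h\in Q_IQ_D^{\omega}\mid \text{all Ramsey factorizations of $h$ are good}\}.
\]
The histories outside $N$ form the union, over the types which are not good, of the sets $(\eta^{-1}(\mu)\cap Q_IQ_D^*)(\eta^{-1}(\nu)\cap Q_D^+)^{\omega}$. So $N$ is $\omega$-regular.

A bad history has a Ramsey factorization. The word $v\,\$\,w_1\#$ is then a bad history of the lasso instance and lies outside $K$. So $N$ contains no bad history.

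Let $h_1,\dots,h_p\in N$ and $h_1,\dots,h_p\yields h_0$, and fix a local run witnessing this. Take any Ramsey factorization of $h_0$. By thinning its cuts repeatedly we can arrange that
\begin{itemize}
\item the same cuts give a Ramsey factorization $h_j=v_jw_{j,1}w_{j,2}\cdots$ for every $j$;
\item the local run has the same symbol at all cuts;
\item the local run uses a rule of $G$ between the first two cuts.
\end{itemize}
In the lasso instance, let the process follow this run, save its symbol at the first cut and finish at the second. It ends in a triple $(a,a,1)$, so
\[
v_1\$w_{1,1}\#,\ \dots,\ v_p\$w_{p,1}\#\ \yields\ v_0\$w_{0,1}\#.
\]
The words on the left are in $K$ because $h_1,\dots,h_p\in N$. Hence the word on the right is in $K$. Thinning preserved the type, so the original factorization of $h_0$ is good. Thus $h_0\in N$.\qed
\end{proof}

\begin{proposition}[from network invariants to token rankings]\label{prop:token}
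Let a network invariant $N$ be accepted by a complete deterministic parity automaton $B$ with priorities $0,\dots,d-1$. Then there is a token ranking in which each edge is crossed at most $d-1$ times.
\end{proposition}

\begin{proof}
Form the local graphs of $B$ as in Section~\ref{sec:safety}. An arc performs a transition of $B$ on each port, and so has a priority on each port. Call an arc of $\Gamma_p$ \emph{fair} if its rule is in $G$, and call every arc of $\Gamma_\top$ fair.

Let $\Gamma$ be a local graph, and let $c=(c_j)$ assign a natural number to each of its ports. The graph $\Gamma[c]$ has all vertices of $\Gamma$, and those arcs whose priority on every port $j$ is at least $c_j$. Give the strongly connected components of $\Gamma[c]$ distinct numbers which never increase along an arc. A component is \emph{fair} if it contains a fair arc. The vector $c$ is \emph{proper} if $c_j$ is even for all $j\ge1$ and $c_0$, when present, is odd.

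\begin{lemma}[exit port]\label{lem:exit}
If $c$ is proper and $C$ is a fair component of $\Gamma[c]$, then there is a port $j$ on which every arc of $C$ has priority greater than $c_j$.
\end{lemma}

\noindent{\it Proof of Lemma.}
Suppose not. Take a path in $\Gamma$ from an initial vertex to $C$, and continue by repeating forever a closed walk through all arcs of $C$. Let $h_j$ be the history shown on port $j$. The least priority which $B$ sees infinitely often on $h_j$ is exactly $c_j$.

If $\Gamma=\Gamma_p$, then $h_1,\dots,h_p\in N$ and $h_0\notin N$. But $h_1,\dots,h_p\yields h_0$, because $C$ is fair. If $\Gamma=\Gamma_\top$, then $h_1$ is a bad history in $N$. Both are impossible. $\Box$

\smallskip
For each proper $c$ and each fair component $C$ of $\Gamma[c]$, fix one such port and call it the \emph{exit} of $C$.

\smallskip
\emph{The scripts.} The script of a vertex $\gamma$ of $\Gamma$ is built as follows. Start with $c_j=0$ for $j\ge1$, and with $c_0=1$ if there is a port $0$. Let $C$ be the component of $\gamma$ in $\Gamma[c]$, and let $n$ be its number.
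\begin{itemize}
\item If $C$ is not fair, append $(n,\halt)$ and finish.
\item If $C$ is fair with exit $j$, append $(n,j)$, add $2$ to $c_j$, and repeat with the new vector.
\end{itemize}
The vector stays proper. When $(n,j)$ is appended, some arc has priority greater than $c_j$ on port $j$, so $c_j+1\le d-1$. Hence the construction ends. In this way every annotation becomes a scripted tree.

A token which leaves a node of a tree by port $j$ can return only by port $j$. When it returns, it has crossed this edge twice more and has crossed no other edge at the node. Therefore, at every visit, \emph{the vector $c$ used for the current pair lists how often the token has so far crossed the edges at that node}. In particular, no edge is crossed more than $d-1$ times.

\smallskip
\emph{Keys do not increase.} Let $x$ be an annotation of $\tau$. Let $y$ be the annotation of $\tau'$ which Lemma~\ref{lem:ann} gives for a step $\tau\to\tau'$. We claim that $\kappa(y)\le\kappa(x)$, and that in case of equality the token stops at a process which the step does not serve.

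On each edge $e$ the step performs one transition of $B$. Let $\pi(e)$ be its priority. Follow the walks on $x$ and $y$ together. We show that, as long as they have printed the same pairs,
\begin{equation}\label{eq:inv}
\text{every edge $e$ has been crossed at most $\pi(e)$ times.}
\end{equation}
This holds at the start. Suppose it holds when both tokens are at a node $v$ with crossing vector $c$. By (\ref{eq:inv}), the arc along which the step moves $v$ belongs to $\Gamma[c]$. So the digit printed on $y$ is at most the digit printed on $x$. If it is smaller, then $\kappa(y)<\kappa(x)$. Otherwise the arc lies inside one component $C$ of $\Gamma[c]$, and there are two cases.
\begin{itemize}
\item If $C$ is fair, both tokens leave by its exit $j$. The priority of the arc on port $j$ is at least $c_j+1$, so (\ref{eq:inv}) still holds after the move.
\item If $C$ is not fair, both tokens stop and the keys are equal. The arc is not fair, so $v\ne\top$ and the step does not serve $v$.
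\end{itemize}
The walks are finite, so the claim follows.

\smallskip
\emph{The ranking.} Put $J=J_B$. For $\tau\in J$, let $\hat\tau$ be the scripted tree of an annotation of $\tau$ with least key. Break ties by listing the states of an annotation in preorder and taking the lexicographically first list. By Lemma~\ref{lem:keys}, this function is regular, and so are the resulting $\preceq$ and $\help$.

Given a step $\tau\to\tau'$, apply the claim to the chosen annotation of $\tau$. This gives $\kappa(\hat\tau')\le\kappa(y)\le\kappa(\hat\tau)$. If the outer keys are equal, all three walks stop at the same process, and the step does not serve it.\qed
\end{proof}

This proves Theorem~\ref{th:main}. Network invariants are defined through the actions on the edges, whereas regular invariants and rankings for termination never mention them. So we obtain the following.

\begin{corollary}[independence of the interface]
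For safety and for termination, the existence of a finite-state network invariant depends only on the initial set, the step relation and, for safety, the unsafe set. It does not depend on the automata which present them.
\end{corollary}

\subsection{The Case Study, II}

No fixed number of crossings is enough for all systems, and therefore no fixed range of priorities is enough.

\begin{proposition}[unbounded crossings]
For every $k\ge2$ there is a termination instance with arities at most $1$ which has a regular ranking, but in each of whose token rankings the token crosses some edge at least $k$ times. A deterministic parity automaton with priorities $0,\dots,d-1$ for any of its network invariants has $d>k$.
\end{proposition}

\begin{proof}
There is one leaf symbol. A unary symbol consists of an index in $\{1,\dots,k\}$ and a bit. All configurations are initial. A step chooses $i$, changes one bit of index $i$ from $1$ to $0$, sets the bits of larger index arbitrarily, and changes nothing else. List the bits by index and then by position. Lexicographic comparison of these lists, for trees with the same indices, is a regular ranking.

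Take any token ranking, and an automaton with $n$ states for $\tau\mapsto\hat\tau$. Let $m>kn$. Fix a line with $m$ processes of each index, in which all odd indices lie below an edge $e$ and all even indices lie above it. For $x\in\{1,\dots,m\}^k$, let $\tau_x$ have bits $1^{x_i}0^{m-x_i}$ at index $i$, and put $\kappa_x=\kappa(\hat\tau_x)$. If $x$ is lexicographically smaller than $y$, then $\tau_x$ is reachable from $\tau_y$, so $\kappa_x<\kappa_y$.

Colour $x$ by the state on $e$ in some accepting run on $\tau_x\times\hat\tau_x$. At most $knm^{k-1}<m^k$ points are the last of their colour on some line parallel to an axis. So there is a point $x$ such that, for every $i$, increasing only the $i$th coordinate gives a point $x^i$ of the same colour.

Exchange the parts below $e$ of the runs for $x$ and $x^i$. The results are accepting runs, and the automaton defines a function. Hence $\hat\tau_x$ and $\hat\tau_{x^i}$ agree on the side of $e$ which does not contain index $i$.

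Let $t_i$ be the first position where $\kappa_x$ and $\kappa_{x^i}$ differ. At time $t_i$, the token on $\hat\tau_x$ must be on the side of $e$ containing index $i$. From $\kappa_x<\kappa_{x^{i+1}}<\kappa_{x^i}$ we get $t_i\le t_{i+1}$. The token starts above $e$, so it crosses $e$ at least $k$ times. The bound on $d$ follows from Proposition~\ref{prop:token}.\qed
\end{proof}

\section{Asynchronous Networks}\label{sec:async}

Call $D$ \emph{asynchronous} if it has a final state $\idle$, standing for silence, and an \emph{idle rule} $(\idle,\dots,\idle)\to^{(a,a)}\idle$ for every symbol $a$. In this setting one usually hides the internal steps of a subnetwork. Let $\bar h$ be the history $h$ with all letters $\idle$ erased.

A \emph{padding} of $h$ inserts a finite, possibly empty, block of letters $\idle$ before each letter except the first. Two histories have a common padding iff they have the same erasure. Inserting idle rules into a local run shows that $\yields$ is preserved when all its histories are padded in the same way. For a set $K$ of histories, let $K^{\flat}$ be the set of histories which have a padding in $K$.

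\begin{lemma}\label{lem:pad}
Let $D$ be asynchronous, and let $K$ be a network invariant closed under padding. Then $K^{\flat}=\{h\mid \bar h=\bar g\text{ for some }g\in K\}$, and $K^{\flat}$ is a network invariant.
\end{lemma}

\begin{proof}
The equality follows by taking common paddings. Paddings of bad histories are bad, so $K^{\flat}$ contains no bad history. Let $h_1,\dots,h_p\yields h_0$, where each $h_j$ with $j\ge1$ has a padding $g_j\in K$. At each position insert into all the histories the longest block which any $g_j$ inserts there. This turns each $h_j$ with $j\ge1$ into a padding of $g_j$, which is in $K$. So the padded $h_0$ is in $K$.\qed
\end{proof}

\begin{proposition}[hiding internal steps]
If an instance of either problem has an asynchronous transducer and a finite-state network invariant $N$, then it has a finite-state network invariant in which the membership of $h$ depends only on $\bar h$.
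\end{proposition}

\begin{proof}
Let $K\subseteq N$ consist of the histories all of whose paddings lie in $N$. It is closed under padding, and under $\yields$ by simultaneous padding. The operation $\flat$ preserves regularity and $\omega$-regularity: an automaton guesses the inserted blocks, noting in the B\"uchi case whether it passes an accepting state within them. The set $K$ is obtained from $N$ by complementing, applying $\flat$ and complementing again. So $K^{\flat}$ is finite-state, and Lemma~\ref{lem:pad} applies.\qed
\end{proof}

The equivalences of Theorems~\ref{th:safety} and~\ref{th:main} thus also hold, for asynchronous transducers, with network invariants which cannot observe internal steps.

Call a liveness instance \emph{lossy} if $D$ is asynchronous and both $\delta_D$ and $G$ are closed under replacing the state on port $0$ of a rule by $\idle$. This means that any message to the parent may be lost without the sender noticing. No monotonicity with respect to tree embedding is assumed.

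\begin{theorem}[completeness for lossy networks]\label{th:lossy}
A lossy instance with no fair computation satisfies all conditions of Theorem~\ref{th:main}. Consequently, Problem~\ref{pr:live} is decidable for lossy instances.
\end{theorem}

\begin{proof}
The set $K$ of realizable histories is a network invariant. It is closed under padding, by induction on derivations. By Lemma~\ref{lem:pad} it suffices to show that $K^{\flat}$ is $\omega$-regular.

For $i\in Q_I$, let $E_i$ be the set of finite and infinite words $\beta$ with $i\beta=\bar g$ for some $g\in K$. By lossiness, $E_i$ is closed under finite and infinite scattered subwords. For $A=\{q_1,\dots,q_r\}\subseteq Q_D\setminus\{\idle\}$, put $w_A=(q_1\cdots q_r)^{\omega}$, with $w_\emptyset$ the empty word. The set $E_{i,A}$ of finite words $u$ with $uw_A\in E_i$ is closed under subwords, so it is regular. Let $V_{i,A}\subseteq Q_D^*$ be the regular set of words whose erasure is in $E_{i,A}$. Then
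\[
K^{\flat}=\bigcup_{i,A}\ i\,V_{i,A}\,(A\cup\{\idle\})^{\omega}.
\]
The inclusion from right to left holds because every finite or infinite word over $A$ is a subword of $w_A$. For the other inclusion, take $h\in K^{\flat}$ and let $A$ be the set of letters occurring infinitely often in $\bar h$. Write $\bar h=iu\beta$ with $u$ finite and $\beta$ over $A$. Then $w_A$ is a subword of $\beta$, so $u\in E_{i,A}$.

To decide the problem, run a complete finite model finder on the lasso instance, in parallel with a search through all shapes for a fair computation. Exactly one of the two searches succeeds.\qed
\end{proof}

\section{Related Work}

The encoding and the question of the relative power of FCM come from \cite{L}, which treats safety only. Network invariants were introduced in \cite{WL,KM}, developed for network grammars in \cite{CGJ}, and used for liveness in \cite{KPSZ}. The procedure of \cite{GLP} finds a network invariant for safety whenever one exists in its setting. Abdulla and Jonsson \cite{AJ} give sufficient conditions for existence, and relate network invariants to ordinary inductive invariants. Theorem~\ref{th:lossy} is a sufficient condition of this kind for liveness.

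Theorem~\ref{th:safety} is elementary, and its qualitative content may well be folklore for linear networks. Its first part is in the spirit of \cite{CGJ,AJ}, and its second part uses history variables \cite{OG}. We are not aware of earlier statements of the doubly exponential gap, or of an equivalence between regular rankings and $\omega$-regular network invariants.

Several ingredients of Theorem~\ref{th:main} are borrowed. The lasso translation is from \cite{BAS,SB}, helpful processes are from \cite{LPS}, and regular well-founded relations are used as liveness proofs in \cite{LR16,LR20}. The passage from words $v\$w$ to infinite words follows B\"uchi's use of Ramsey's theorem (see \cite{Thomas}) and the representation of \cite{CNP}. Within one local graph, repeated decomposition into components is the familiar construction of progress measures \cite{KK}. The new point in Proposition~\ref{prop:token} is that the parity of crossing numbers joins these local measures into one ranking, on every tree.

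The closest result to the token normal form is due to Colcombet, Lhote and Ohlmann \cite{CLO}. They prove that string-to-string MSO set interpretations, which are given by regular linear orders on labellings of a word, are computed by branching machines visiting each position boundedly often. For termination on words, the implication $(4)\Rightarrow(3)$ is close to their theorem, and the bounded-visit phenomenon is theirs. They expect their method to extend to tree inputs. Their proof analyses intervals of the order. Ours goes through parity automata, covers trees and fairness, and produces the network invariant on the way.

\section{Conclusion}

For shape-preserving systems on ranked trees, finite-state reasoning about configurations and finite-state reasoning about interfaces prove the same safety and liveness instances. A complete finite model finder, applied to the encoding of \cite{L} or to its lasso version, therefore succeeds whenever a finite-state network invariant or a regular ranking exists. The methods remain incomplete in general, and they can differ greatly in the size of their proofs. We have not evaluated the translations experimentally. Their optimal cost for liveness, and the case of networks whose shape changes during a computation, are left open.

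\end{document}
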